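\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Feas}{\operatorname{Feas}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\mathrm{L}(#1)}
\newcommand{\density}[1]{\mathrm{D}(#1)}
\newcommand{\class}[1]{\textup{#1}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
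\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{\bf Which Constraints Admit a Parallelized Solution?\\
A Classification of Semidefinite Programs\\ with a Fixed Super-Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium value method solves the semidefinite programs of quantum interactive proofs in parallel. It relies on a conversion from approximate to exact feasibility, which is available when the constraint is a partial trace. We replace the partial trace by an arbitrary fixed channel $\Psi$, acting beside a reference system of growing dimension. We ask for which $\Psi$ the conversion is possible, and for which $\Psi$ there is any parallel algorithm. Both answers depend only on the range $\cS$ of the adjoint $\Psi^*$, and they are different.

The conversion is possible if and only if $\cS$ is an algebra. Otherwise it fails already with one reference qubit. Parallel algorithms reach further. If $\cS$ is injective, that is, the range of a unital completely positive projection, then the programs of every fixed tensor power of $\Psi$ can be approximated in \class{NC}. For every other channel, distinguishing optimum $0$ from optimum at least $0.99$ under the constraint $\Psi^{\otimes 3}$ is as hard as the exact feasibility problem for general semidefinite programs, even when a feasible point is given. That problem is \class{P}-hard and is not known to be in \class{NP}.
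\end{abstract}

\section{Introduction}\label{sec:intro}

Semidefinite programs (SDPs) are unlikely to have fast parallel algorithms in general, since approximating a linear program is already \class{P}-hard~\cite{Ser91,Meg92}. Some special classes can nevertheless be approximated in \class{NC} by the matrix multiplicative weight update method~\cite{Kal07}. They include the programs behind $\class{QIP(2)}\subseteq\class{PSPACE}$~\cite{JUW09} and $\class{QIP}=\class{PSPACE}$~\cite{JJUW10}, and positive SDPs with scalar constraints~\cite{JY11,PT12}.

Wu~\cite{Wu10} organized the quantum applications around a zero-sum game in which one player proposes a density operator and the other exhibits a violated constraint. Solving the game gives a point that satisfies the constraint up to a small error in trace norm. A second step, the \emph{conversion from approximate to exact feasibility}, moves this point to a nearby feasible one. Uhlmann's theorem performs this step when the constraint is a partial trace. Gutoski and Wu~\cite{GW13} extended it to chains of partial traces and obtained $\class{QRG(2)}=\class{PSPACE}$. Wu left open which other constraints the method can handle. We study this for constraints given by a fixed super-operator, together with a further question: when the conversion is impossible, is the program itself hard?

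Fix a channel $\Psi:\lin{\X}\to\lin{\Y}$ and let $n=\dim\X$. An instance of $\SDP(\Psi)$ consists of a \emph{reference space} $\V$ of any dimension, a density operator $\sigma\in\density{\X\otimes\V}$, and an operator $0\le R\le I$ on $\X\otimes\V$.

\begin{center}
\underline{Problem $\SDP(\Psi)$}\vspace{-2mm}
\begin{align*}
\text{maximize:}\quad & \ip{R}{\rho}\\
\text{subject to:}\quad & (\Psi\otimes\id)(\rho)=(\Psi\otimes\id)(\sigma),\\
& \rho\in\density{\X\otimes\V}.
\end{align*}
\end{center}

We write $\Feas(\sigma)$ for the feasible set and $\val(\sigma,R)\in[0,1]$ for the optimum. The choice $\Psi=\tr$ gives the program for \class{QIP(2)} in~\cite{Wu10}, with $\X$ the message and $\V$ the verifier's memory. Both sides of the constraint have trace one, so it makes no difference to write it with $\le$, as is done there.

The feasible set depends on $\Psi$ only through the space of observables that it fixes,
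\[
 \cS=\Psi^*(\lin{\Y})\subseteq\lin{\X}.
\]
This is an \emph{operator system}: a subspace that contains $I$ and is closed under adjoints. Every operator system in $\lin\X$ occurs, since it is spanned by the elements of some measurement.

The conversion is measured by the worst distance from a $\delta$-feasible point to the feasible set. For $\dim\V=k$, let
\[
 \omega_k(\delta)=\sup\Big\{\min_{\rho'\in\Feas(\sigma)}\tfrac12\norm{\rho-\rho'}_1\ :\
 \rho,\sigma\in\density{\X\otimes\V},\ \tfrac12\norm{(\Psi\otimes\id)(\rho-\sigma)}_1\le\delta\Big\}.
\]

\begin{theorem}\label{thm:conversion}
Let $\Psi$ be any channel.
\begin{enumerate}
\item If $\cS$ is an algebra, there is a constant $\kappa$ such that $\omega_k(\delta)\le\sqrt{2\kappa\delta}$ for all $k$ and $\delta$.
\item If $\cS$ is not an algebra, there is a constant $\gamma>0$ such that $\omega_2(\delta)\ge\gamma$ for all $\delta>0$. Moreover, $\omega_k(\delta)=1$ for all $k\ge n^2$ and all $\delta>0$.
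\end{enumerate}
\end{theorem}

An algebra describes the same constraint as a direct sum of partial traces. So these are the only fixed constraints for which the conversion exists. They are not, however, the only ones with parallel algorithms. The system $\cS$ is called \emph{injective}~\cite{CE77} if some unital completely positive map from $\lin\X$ into $\cS$ fixes every element of $\cS$. Every algebra is injective.

Let \class{SDF} be the exact semidefinite feasibility problem: given symmetric integer matrices $A_i$ and integers $b_i$, decide whether some real $X\ge0$ satisfies $\ip{A_i}{X}=b_i$ for all $i$. Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Let $\Psi$ be any channel with algebraic coefficients.
\begin{enumerate}
\item If $\cS$ is injective, then for every fixed $m$ the optimum of $\SDP(\Psi^{\otimes m})$ can be computed in \class{NC} to any inverse polylogarithmic additive error.
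\item If $\cS$ is not injective, then for every fixed $\varepsilon>0$ there is a logarithmic-space map from instances of \class{SDF} to instances $(\sigma,R)$ of $\SDP(\Psi^{\otimes3})$ such that
\[
 \text{feasible}\ \Longrightarrow\ \val(\sigma,R)=0,
 \qquad
 \text{infeasible}\ \Longrightarrow\ \val(\sigma,R)\ge1-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The problem \class{SDF} contains linear programming and is therefore \class{P}-hard~\cite{DLR79}. It is also hard for the comparison of numbers given by arithmetic circuits~\cite{TV08}, and it is not known to be in \class{NP}~\cite{Ram97,TL26}. In the second case, then, a polynomial-time algorithm with additive error $0.49$ would put \class{SDF} in \class{P}. The ellipsoid method is not such an algorithm. It returns approximately feasible points, and by Theorem~\ref{thm:conversion} these may be far from every feasible point.

The two theorems divide channels into three classes.

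\begin{center}
\begin{tabular}{l|l|l|l}
$\cS$ & example of $\Psi$ & conversion & fixed tensor powers\\\hline
algebra & partial trace, dephasing & possible & all in \class{NC}\\
injective, not an algebra & measure $\{H,I-H\}$, $H=\mathrm{diag}(0,\frac12,1)$ & impossible & all in \class{NC}\\
not injective & measure a qubit in a random BB84 basis & impossible & third is \class{SDF}-hard
\end{tabular}
\end{center}

Some tensor power is needed in Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} gives a non-injective system for which $\SDP(\Psi)$ itself is in \class{NC}.

The closest work on Theorem~\ref{thm:conversion} is that of Weis~\cite{Wei25}. He proves that the restriction of states to a $*$-subalgebra is an open map, and points out that the restriction to a general operator system need not be. Afham and Tomamichel~\cite{AT26} give closed forms for the nearest feasible point under partial traces and pinchings. Part 1 of Theorem~\ref{thm:conversion} is a blockwise use of Uhlmann's theorem and is included for completeness. The new statement is the converse. A different lifting property, for the ensembles of one fixed state, is characterized by conditional expectations in~\cite{LMOSW26}. On the side of Theorem~\ref{thm:main}, the hardness results of~\cite{Ser91,Meg92} let the constraint map depend on the input. Those of Ito, Kobayashi and Watrous~\cite{IKW12} concern the programs of quantum interactive proofs, but need a gap that is exponentially small in the dimension. Here the constraint map and the gap are both fixed.

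Our algorithm replaces the conversion by two other steps. Injectivity lets us relax the equation to an inequality and restore the slack afterwards. A rescaling by a parallel sum, in the sense of Anderson and Duffin~\cite{AD69}, then gives a game of bounded width. This is a game of the type used in~\cite{Wu10}, with the density operator now held by the dual player. The hardness proof starts from Arveson's boundary representations~\cite{Arv69,Arv08,Arv10}. We use them to show that three copies of any non-injective constraint simulate one and the same program, which we call a grid program. We then encode \class{SDF} in a grid program and amplify a doubly exponentially small slack by repeated square roots. The mechanism of this last step is familiar from facial reduction~\cite{BW81} and from Sturm's error bounds~\cite{Stu00}. Our task is to realize it under a constraint that we cannot choose.

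Section~\ref{sec:prelim} states the facts and lemmas that we need, and Appendix~\ref{app:prelim} proves the lemmas. Section~\ref{sec:conversion} proves Theorem~\ref{thm:conversion}. Sections~\ref{sec:injective} and~\ref{sec:hard} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists what remains open.

Two conventions apply to Theorem~\ref{thm:main}. First, matrices are written out in full, with entries in a fixed number field closed under complex conjugation. Each entry is given by its rational coordinates in a fixed basis. Part 1 holds for every such field, and part 2 uses one field that depends only on $\Psi$. Second, the algorithm is described in exact arithmetic, and rounding is treated in Appendix~\ref{app:precision}.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite dimensional. We write $\ip AB=\tr A^*B$, and $\norm\cdot$, $\norm\cdot_1$, $\norm\cdot_2$ for the operator, trace and Frobenius norms. Identity tensor factors are often omitted, and UCP stands for unital completely positive. See~\cite{Wat18} for quantum information and~\cite{Pau02} for operator systems.

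\subsection{Lemmas and Facts on Operator Systems}

Fix an orthonormal basis $e_0,e_1,\dots$ of $\V$. For a linear map $G:\V\to\X\otimes\E$, put $u=\sum_aGe_a\otimes e_a$ and $\rho_G=\tr_\E uu^*$. By purification, every positive semidefinite operator on $\X\otimes\V$ has this form. For $s\in\lin\X$ we have
\begin{equation}\label{eq:gram}
 \tr\big(\rho_G\,(s\otimes e_ae_b^*)\big)=\ip{Ge_a}{sGe_b}.
\end{equation}
Write $G'\sim G$ if $G'^*sG'=G^*sG$ for all $s\in\cS$. The spaces $\E$ of the two maps may differ. When $\norm G_2=1$, Equation~\eqref{eq:gram} gives
\begin{equation}\label{eq:feas}
 \Feas(\rho_G)=\{\rho_{G'}:G'\sim G\}.
\end{equation}
If $D\in\lin\V$ is invertible, then $G'\sim G$ if and only if $G'D\sim GD$.

Let $\cA\subseteq\lin\X$ be the algebra generated by $\cS$. An irreducible representation $\pi$ of $\cA$ is a \emph{boundary representation} if $\pi$ is the only UCP map on $\cA$ that agrees with $\pi$ on $\cS$. Let $\X_0\subseteq\X$ be the sum of the irreducible $\cA$-invariant subspaces that carry boundary representations. The projection onto $\X_0$ lies in the center of $\cA$. Put $\M=\X_0\otimes\Z$, where $\Z$ is a copy of $\X$ used for purifications.

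\begin{fact}[Arveson]\label{fact:arveson}
There is a UCP map $\Gamma:\lin{\X_0}\to\lin\X$ with $\Gamma(s|_{\X_0})=s$ for all $s\in\cS$.
\end{fact}

Indeed, the norm of any matrix over $\cS$ is the maximum of its norms in the boundary representations (\cite[Theorem 7.1]{Arv08}, restated as \cite[Theorem 2.1]{Arv10}). So $s\mapsto s|_{\X_0}$ is a unital complete isometry, and its inverse is UCP. The extension theorem of~\cite{Arv69} extends the inverse to $\lin{\X_0}$.

The first lemma below is a standard consequence of the definition of a boundary representation. The second provides two orthogonal states that the constraint cannot tell apart.

\begin{lemma}\label{lem:rigid}
Let $W:\X_0\otimes\Z'\to\X\otimes\E$ be linear, where $\Z'$ and $\E$ are arbitrary. Suppose that for some $c\ge0$ we have $W^*sW=c\,s|_{\X_0\otimes\Z'}$ for all $s\in\cS$. Then $aW=Wa$ for all $a\in\cA$.
\end{lemma}

\begin{lemma}\label{lem:twins}
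Suppose that $\cS$ is not an algebra. Then there are unit vectors $x_0\in\M$ and $x_1\in\X\otimes\Z$, and projections $P_0,P_1\in\cA$, such that
\[
 P_0+P_1=I,\qquad P_ix_i=x_i,\qquad \ip{x_0}{sx_0}=\ip{x_1}{sx_1}\quad\text{for all }s\in\cS .
\]
If $\cS$ is not injective, we can also take $x_1\in\M$. If moreover $\Psi$ has algebraic coefficients, then $P_0,P_1$ and an orthonormal basis of $\M$ containing $x_0,x_1$ can be taken algebraic.
\end{lemma}

\subsection{Multiplicative Weights and the Size of Solutions}

\begin{fact}[\cite{Kal07}; see the proof of Theorem 2 in \cite{Wu10}]\label{fact:mmw}
Let $0<\delta\le w$, $D\ge2$ and $T=\lceil16w^2\ln D/\delta^2\rceil$. Let $N_1,\dots,N_T$ be Hermitian $D\times D$ matrices of norm at most $w$, and let $Z_t$ be the density operator proportional to $\exp\big(-\frac{\delta}{8w^2}\sum_{t'<t}N_{t'}\big)$. Then
\[
 \frac1T\sum_t\ip{Z_t}{N_t}\le\lambda_{\min}\Big(\frac1T\sum_tN_t\Big)+\delta .
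\]
\end{fact}

\begin{fact}[\cite{PK97}]\label{fact:size}
There is a polynomial $p$ with the following property. If a system of linear equations and linear matrix inequalities with integer data of total length $\ell$ has a real solution, then it has one whose entries are at most $2^{2^{p(\ell)}}$ in absolute value.
\end{fact}

\section{Conversion from Approximate to Exact Feasibility}\label{sec:conversion}

The counterexamples in this section have a common form. A component of $\sigma$ with very small weight restricts every exactly feasible point, while an approximately feasible point can discard that component.

\begin{proof}[Proof of Theorem~\ref{thm:conversion}]
\emph{Algebras.} Write $\X=\bigoplus_b\X_b\otimes\Z_b$ so that $\cS=\bigoplus_b\lin{\X_b}\otimes I$. Let $\Psi_0(\rho)=\bigoplus_b\tr_{\Z_b}\rho_{bb}$, where $\rho_{bb}$ is the $b$-th diagonal block. Both $\Psi_0$ and $\Psi$ have kernel $\cS^\perp$, so $\Psi_0=\Theta\Psi$ for a linear map $\Theta$. Let $\kappa$ be the diamond norm of $\Theta$. We may assume $\kappa\delta\le1$.

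Take $\rho,\sigma$ as in the definition of $\omega_k(\delta)$. By the Fuchs--van de Graaf inequality, their images under $\Psi_0\otimes\id$ have fidelity at least $1-\kappa\delta$. Let $u=\bigoplus_bu_b$ purify $\rho$ in a large enough space. Then $u_b$ purifies the $b$-th block of $(\Psi_0\otimes\id)(\rho)$. By Uhlmann's theorem, the $b$-th block of $(\Psi_0\otimes\id)(\sigma)$ has a purification $u_b'$ in the same space for which $\ip{u_b}{u'_b}$ is the fidelity of the two blocks. The vector $u'=\bigoplus_bu_b'$ purifies some $\rho'\in\Feas(\sigma)$, and $\ip u{u'}\ge1-\kappa\delta$. Hence
\[
 \tfrac12\norm{\rho-\rho'}_1\le\sqrt{1-(1-\kappa\delta)^2}\le\sqrt{2\kappa\delta}.
\]

\emph{One reference qubit.} Suppose that $\cS$ is not an algebra. By polarization there is $s\in\cS$ with $\norm s\le1$ and $s^*s\notin\cS$. Let $H$ be the component of $s^*s$ orthogonal to $\cS$. It is Hermitian and traceless, and $\ip H{s^*s}>0$. Let $\xi_+$ and $\xi_-$ be its positive and negative parts, normalized to trace one. Then $\Psi(\xi_+)=\Psi(\xi_-)$, and the numbers $\alpha_\pm=\ip{\xi_\pm}{s^*s}$ satisfy $\alpha_+>\alpha_-\ge0$.

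Let $x$ purify $\xi_+$. For $t>0$ define $G_t$ on $\mathbb C^2$ by
\[
 G_te_0=c_t\,x,\qquad G_te_1=c_t\,t\,sx,\qquad c_t=(1+t^2\alpha_+)^{-1/2}.
\]
If $G'\sim G_t$, then $\norm{G'e_1}^2=c_t^2t^2\alpha_+$ and $\ip{G'e_1}{sG'e_0}=c_t^2t\alpha_+$. The Cauchy--Schwarz inequality gives $\norm{sG'e_0}^2\ge c_t^2\alpha_+$. So, for $R=s^*s\otimes e_0e_0^*$, every $\rho'\in\Feas(\rho_{G_t})$ has $\ip R{\rho'}\ge c_t^2\alpha_+$. The state $\rho=\xi_-\otimes e_0e_0^*$ has $\ip R\rho=\alpha_-$, and $(\Psi\otimes\id)(\rho-\rho_{G_t})\to0$ as $t\to0$. Thus $\omega_2(\delta)\ge\alpha_+-\alpha_-$ for every $\delta>0$.

\emph{Larger references.} Take $x_i,P_i$ from Lemma~\ref{lem:twins}, and let $\V=\M$ with $e_0=x_0$. Let $G:\M\to\X\otimes\Z$ be the inclusion, let $D_t$ be $\mathrm{diag}(1,t,\dots,t)$ scaled to Frobenius norm one, and let $\sigma_t=\rho_{GD_t}$. Every point of $\Feas(\sigma_t)$ is $\rho_{G'D_t}$ for some $G'\sim G$. By Lemma~\ref{lem:rigid}, $P_1G'x_0=G'P_1x_0=0$. Hence $\val(\sigma_t,R)=0$ for $R=P_1\otimes e_0e_0^*$. The state $\rho=\tr_\Z(x_1x_1^*)\otimes e_0e_0^*$ has $\ip R\rho=1$, and $(\Psi\otimes\id)(\rho-\sigma_t)\to0$ as $t\to0$. This gives $\omega_k(\delta)=1$ for $k=\dim\M\le n^2$. For larger $k$, add basis vectors that are mapped to zero.
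\end{proof}

The last example also rules out the weighted penalties of~\cite[Framework 2]{Wu10} for such $\Psi$. For every weight $\alpha$, the maximum of $\ip R\rho-\alpha\norm{(\Psi\otimes\id)(\rho-\sigma_t)}_1$ over all states tends to $1$ as $t\to0$, while the true optimum is $0$.

\section{Injective Case}\label{sec:injective}

In this section we prove part 1 of Theorem~\ref{thm:main}. A tensor power of a UCP projection onto $\cS$ is a UCP projection onto the corresponding tensor power of $\cS$. So it suffices to treat $m=1$.

The adjoint of a UCP projection onto $\cS$ is an idempotent channel with kernel $\cS^\perp=\ker\Psi$. Let $\Lambda$ be this channel tensored with the identity on $\lin\V$. It has Kraus operators $A_1,\dots,A_r$ with $r\le n^2$, whatever the dimension of $\V$. Put
\[
 B=\Lambda(\sigma),\qquad C=R-\Lambda^*(R).
\]
Then $\Feas(\sigma)=\{\rho\ge0:\Lambda(\rho)=B\}$, and $\Lambda(B)=B$.

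\subsection{Reduction to a Program of Bounded Width}

\begin{lemma}\label{lem:slack}
Let $\beta=\max\{\ip CX:X\ge0,\ \Lambda(X)\le B\}$. Then $\val(\sigma,R)=\ip RB+\beta$. Every $X$ in this maximization satisfies $|\ip CX|\le1$.
\end{lemma}

\begin{proof}
Given such an $X$, let $\rho=X+B-\Lambda(X)$. Then $\rho\ge0$, and $\Lambda(\rho)=B$ because $\Lambda$ is idempotent. Also $\ip R\rho=\ip RB+\ip CX$, and both $\ip R\rho$ and $\ip RB$ lie in $[0,1]$. Every $\rho\in\Feas(\sigma)$ arises in this way, from $X=\rho$.
\end{proof}

The operator $B$ may be singular or very badly conditioned, so we rescale. Let $B^+$ be its pseudo-inverse. Let $\W$ be the space of vectors $w$ such that every $A_lw$ lies in the range of $B$, and let $\Pi$ be the projection onto $\W$. Define
\[
 Q=\sum_l\Pi A_l^*B^+A_l\Pi .
\]
Since $B\le I$ and $\sum_lA_l^*A_l=I$, we have $Q\ge\Pi$. Let $J$ be the inverse square root of $Q$ on $\W$, and put
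\[
 \tilde A_l=(B^+)^{1/2}A_lJ,\qquad \Phi(Y)=\sum_l\tilde A_lY\tilde A_l^*,\qquad \tilde C=JCJ .
\]
By construction $\sum_l\tilde A_l^*\tilde A_l=I_\W$. Let $\mathcal T=\{Y\in\lin\W:0\le Y\le rI\}$.

\begin{lemma}\label{lem:width}
We have $\beta=\max\{\ip{\tilde C}Y:Y\ge0,\ \Phi(Y)\le I\}$. Every $Y$ in this maximization lies in $\mathcal T$. Every $Y\in\mathcal T$ satisfies $\norm{\Phi(Y)}\le r^2$ and $|\ip{\tilde C}Y|\le r^2$.
\end{lemma}

\begin{proof}
If $X\ge0$ and $\Lambda(X)\le B$, then $A_lXA_l^*\le B$ for each $l$, so $X$ is supported on $\W$. Thus $X=JYJ$ for some $Y\ge0$. For any $X$ of this form, $\Lambda(X)$ is supported on the range of $B$, so $\Lambda(X)\le B$ is equivalent to $\Phi(Y)\le I$. This proves the first claim.

If $\Phi(Y)\le I$, then $\norm{\tilde A_lY^{1/2}}\le1$ for each $l$. Therefore
\[
 Y=\sum_lY^{1/2}\tilde A_l^*\tilde A_lY^{1/2}\le rI .
\]
Finally, $\norm{\tilde A_l}\le1$ gives $\norm{\Phi(Y)}\le r^2$ on $\mathcal T$. Then $Y/r^2$ is feasible, and Lemma~\ref{lem:slack} gives $|\ip{\tilde C}Y|\le r^2$.
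\end{proof}

\subsection{Solution by an Equilibrium Value}

For $Y\in\mathcal T$ define the following operator on $(\X\otimes\V)\oplus\mathbb C$:
\[
 N(Y)=\ip{\tilde C}{Y}\,I+\begin{pmatrix}I-\Phi(Y)&0\\0&0\end{pmatrix}.
\]
It is affine in $Y$, and $\norm{N(Y)}\le2r^2$ by Lemma~\ref{lem:width}. Put $\lambda(Y)=\max\{1,\norm{\Phi(Y)}\}$. Then $Y/\lambda(Y)$ is feasible, so its value $v=\ip{\tilde C}Y/\lambda(Y)$ satisfies $v\le\beta\le1$. Hence
\begin{equation}\label{eq:penalty}
 \lambda_{\min}(N(Y))=\lambda(Y)\,v-(\lambda(Y)-1)=v-(\lambda(Y)-1)(1-v)\le v .
\end{equation}
An optimal $Y^\star$ has $\lambda_{\min}(N(Y^\star))=\beta$. So $\beta$ is exactly the equilibrium value of the game with payoff $\ip Z{N(Y)}$, where $Z$ is a density operator and $Y\in\mathcal T$. Figure~\ref{fig:alg} solves this game.

\begin{figure}[t]
\noindent\hrulefill
\begin{enumerate}
\item Compute $B$, $\Phi$ and $\tilde C$. Let $D=\dim(\X\otimes\V)+1$ and $T=\lceil64r^4\ln D/\delta^2\rceil$.
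\item For $t=1,\dots,T$:
\begin{enumerate}
\item Let $Z_t$ be the density operator proportional to $\exp\big(-\frac{\delta}{32r^4}\sum_{t'<t}N(Y_{t'})\big)$, and let $Z_t^\circ$ be its block on $\X\otimes\V$.
\item Let $Y_t$ be $r$ times the projection onto the positive eigenspace of $\tilde C-\Phi^*(Z^\circ_t)$.
\end{enumerate}
\item Let $\bar Y=\frac1T\sum_tY_t$ and $X=J\bar YJ/\lambda(\bar Y)$. Output $\rho=X+B-\Lambda(X)$ and $\ip R\rho$.
\end{enumerate}
\noindent\hrulefill
\caption{Solving $\SDP(\Psi)$ to additive error $\delta\le1$ when $\cS$ is injective.}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The operator $Y_t$ maximizes $\ip{Z_t}{N(Y)}$ over $\mathcal T$. Thus $\ip{Z_t}{N(Y_t)}\ge\ip{Z_t}{N(Y^\star)}\ge\beta$. Fact~\ref{fact:mmw} with $w=2r^2$ gives $\lambda_{\min}(N(\bar Y))\ge\beta-\delta$. By~\eqref{eq:penalty}, the feasible point $\bar Y/\lambda(\bar Y)$ has value at least $\beta-\delta$. By the proofs of Lemmas~\ref{lem:slack} and~\ref{lem:width}, the output $\rho$ lies in $\Feas(\sigma)$ and satisfies $\ip R\rho\ge\val(\sigma,R)-\delta$.

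Since $r$ is constant, the number of rounds is polylogarithmic whenever $1/\delta$ is. The preprocessing and each round are in \class{NC} (Appendix~\ref{app:precision}).
\end{proof}

\section{Non-Injective Case}\label{sec:hard}

We now prove part 2 of Theorem~\ref{thm:main}. Only the first subsection involves $\Psi$.

\subsection{Grid Programs}

Throughout this section, $i\in\{0,1\}$ indexes \emph{rows} and $j\in\{0,1,2,3\}$ indexes \emph{columns}. A pair $(i,j)$ is a \emph{cell}.

\begin{definition}
A \emph{grid} consists of spaces $\cR_i$, $\cC_j$, $\cH_{ij}$ and linear maps $K_{ij}:\cR_i\to\cH_{ij}$ and $L_{ij}:\cC_j\to\cH_{ij}$. A \emph{solution} of the grid consists of maps $K'_{ij}:\cR_i\to\cH'_{ij}$ and $L'_{ij}:\cC_j\to\cH'_{ij}$, into arbitrary spaces $\cH'_{ij}$, such that
\begin{equation}\label{eq:grid}
 \sum_jK'^*_{ij}K'_{ij}=\sum_jK_{ij}^*K_{ij},\qquad
 \sum_iL'^*_{ij}L'_{ij}=\sum_iL_{ij}^*L_{ij},\qquad
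 K'^*_{ij}L'_{ij}=K_{ij}^*L_{ij}
\end{equation}
hold for every row, column and cell respectively. A \emph{grid program} is a grid of integer matrices together with a standard basis vector $c\in\cC_2$ such that $\norm{L_{02}c}=1$ and $L_{12}c=0$. Its \emph{value} $\nu\in[0,1]$ is the supremum of $\norm{L'_{12}c}^2$ over all solutions.
\end{definition}

To simulate a grid we store the row index in the first copy of $\X$ and the column index in the other two copies. The constraint does not see these indices. On one part of the reference space, Lemma~\ref{lem:rigid} prevents the row index from changing. On the other part it prevents the column index from changing.

\begin{lemma}\label{lem:simulate}
Let $\cS$ be non-injective and fix $\varepsilon>0$. From a grid program of value $\nu$ one can compute in logarithmic space an instance of $\SDP(\Psi^{\otimes3})$ with $(1-\varepsilon)\nu\le\val(\sigma,R)\le\nu$.
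\end{lemma}

\begin{proof}
Take $x_0,x_1\in\M$ and $P_0,P_1$ from Lemma~\ref{lem:twins}. Let $P_i$ act on the first copy of $\X$. For $j$ with binary digits $j_1j_2$, let $y_j=x_{j_1}\otimes x_{j_2}$, and let $Q_j=P_{j_1}\otimes P_{j_2}$ act on the other two copies. For $s\in\cS$ and $s'\in\cS\otimes\cS$, the numbers $\varphi(s)=\ip{x_i}{sx_i}$ and $\varphi'(s')=\ip{y_j}{s'y_j}$ do not depend on $i$ or $j$. In this proof, $\sim$ refers to $\cS^{\otimes3}$, the operator system of $\Psi^{\otimes3}$.

Let
\[
 \V=\Big(\M\otimes\bigoplus_i\cR_i\Big)\oplus\Big(\M^{\otimes2}\otimes\bigoplus_j\cC_j\Big).
\]
Define $G:\V\to\M\otimes\M^{\otimes2}\otimes\bigoplus_{i,j}\cH_{ij}$ by
\begin{equation}\label{eq:G}
\begin{aligned}
 G(g\otimes u)&=\sum_jg\otimes y_j\otimes K_{ij}u &&(g\in\M,\ u\in\cR_i),\\
 G(h\otimes v)&=\sum_ix_i\otimes h\otimes L_{ij}v &&(h\in\M^{\otimes2},\ v\in\cC_j).
\end{aligned}
\end{equation}
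The target is a subspace of $\X^{\otimes3}\otimes\E$ with $\E=\Z^{\otimes3}\otimes\bigoplus_{i,j}\cH_{ij}$. Different cells are orthogonal. So for $u,\tilde u\in\cR_i$ and $v,\tilde v\in\cC_j$,
\begin{equation}\label{eq:Ggram}
\begin{aligned}
 \ip{G(g\otimes u)}{(s\otimes s')G(\tilde g\otimes\tilde u)}&=\ip g{s\tilde g}\,\varphi'(s')\,\ip u{\textstyle\sum_{j'}K_{ij'}^*K_{ij'}\tilde u},\\
 \ip{G(h\otimes v)}{(s\otimes s')G(\tilde h\otimes\tilde v)}&=\varphi(s)\,\ip h{s'\tilde h}\,\ip v{\textstyle\sum_{i'}L_{i'j}^*L_{i'j}\tilde v},\\
 \ip{G(g\otimes u)}{(s\otimes s')G(h\otimes v)}&=\ip g{sx_i}\,\ip{y_j}{s'h}\,\ip u{K_{ij}^*L_{ij}v}.
\end{aligned}
\end{equation}
The corresponding products for two different rows, or two different columns, vanish. We claim that
\begin{equation}\label{eq:claim}
 \nu=\sup\big\{\norm{P_1G'(y_2\otimes c)}^2:G'\sim G\big\}.
\end{equation}

Given a solution of the grid, define $G'$ by~\eqref{eq:G} with $K',L'$ in place of $K,L$. Then $G'\sim G$ by~\eqref{eq:grid} and~\eqref{eq:Ggram}, and $\norm{P_1G'(y_2\otimes c)}=\norm{L'_{12}c}$.

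Conversely, let $G'\sim G$ be arbitrary. For fixed $u\in\cR_i$, the first line of~\eqref{eq:Ggram} with $s'=I$ shows that $g\mapsto G'(g\otimes u)$ satisfies the hypothesis of Lemma~\ref{lem:rigid} for the first copy of $\X$. For fixed $v\in\cC_j$, the second line shows that $h\mapsto G'(h\otimes v)$ satisfies it for the second copy and also for the third. Hence
\begin{equation}\label{eq:fixed}
 P_i\,G'(x_i\otimes u)=G'(x_i\otimes u),\qquad Q_j\,G'(y_j\otimes v)=G'(y_j\otimes v).
\end{equation}
Define $K'_{ij}u=Q_jG'(x_i\otimes u)$ and $L'_{ij}v=P_iG'(y_j\otimes v)$. The first two equations in~\eqref{eq:grid} follow from $\sum_jQ_j=I$, $\sum_iP_i=I$ and $G'^*G'=G^*G$. The projections $P_i$ and $Q_j$ commute, so~\eqref{eq:fixed} gives
\[
 \ip{K'_{ij}u}{L'_{ij}v}=\ip{P_iG'(x_i\otimes u)}{Q_jG'(y_j\otimes v)}=\ip{G'(x_i\otimes u)}{G'(y_j\otimes v)}=\ip u{K_{ij}^*L_{ij}v}.
\]
We have found a solution with $L'_{12}c=P_1G'(y_2\otimes c)$. This proves~\eqref{eq:claim}.

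Give $\V$ the product basis obtained from the basis of $\M$ in Lemma~\ref{lem:twins}, ordered so that $e_0=y_2\otimes c$. Then $\norm{Ge_0}=1$, and $\norm G_2^2$ is an integer. Choose a rational $t>0$ with $t^2\norm G_2^2\le\varepsilon$, and let $D=\mathrm{diag}(1,t,\dots,t)$. Output
\[
 \sigma=\rho_{GD}/\norm{GD}_2^2,\qquad R=P_1\otimes e_0e_0^* .
\]
By~\eqref{eq:feas} and~\eqref{eq:claim}, $\val(\sigma,R)=\nu/\norm{GD}_2^2$, and $1\le\norm{GD}_2^2\le1+\varepsilon$. Up to the rational normalization, each entry of $\sigma$ is a sum of products of a bounded number of grid entries, factors $t$, and fixed algebraic numbers. It can therefore be computed in logarithmic space.
\end{proof}

\subsection{Encoding the Feasibility Problem}

\begin{definition}
A \emph{network} is a multigraph with a real coordinate space at each vertex and each edge. For each endpoint $u$ of an edge $e$ it has an integer matrix $J_{u,e}$, called a \emph{port}, from the space of $u$ to the space of $e$. An assignment of real positive semidefinite matrices $Z_u$ to the vertices is \emph{balanced} if
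\[
 J_{u,e}Z_uJ_{u,e}^*=J_{v,e}Z_vJ_{v,e}^*\qquad\text{for every edge }e=uv.
\]
We say that $e$ \emph{carries} this common matrix. The network is \emph{labelled} if each vertex is labelled by a row or a column, every edge joins a row vertex to a column vertex, and the edges at any one vertex lie in different cells.
\end{definition}

A labelled network defines a grid. The space $\cR_i$ is the direct sum of the complexified spaces of the vertices labelled by row $i$, and $\cC_j$ is defined likewise. The space $\cH_{ij}$ is the direct sum over the edges in cell $(i,j)$. On the space of a vertex $u$, the map $K_{ij}$ or $L_{ij}$ is the port of $u$ at its edge in that cell, and is zero if there is no such edge.

More generally, a labelled network \emph{lies inside} a grid if its vertex and edge spaces are subspaces of the corresponding spaces of the grid, and the maps of the grid act on its vertex spaces as just described. Nothing is assumed about the maps on the rest of $\cR_i$ and $\cC_j$.

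\begin{lemma}\label{lem:network}
From an instance of \class{SDF} one can compute in logarithmic space a labelled network $\mathcal N$ with the following properties.
\begin{itemize}
\item It has a one-dimensional vertex $o$ in row $0$ whose only edge lies in cell $(0,3)$.
\item If the instance is feasible, there is a balanced assignment with $Z_o=1$.
\item If the instance is infeasible, the only balanced assignment is zero.
\end{itemize}
\end{lemma}

\begin{proof}
We first make the system homogeneous. By Fact~\ref{fact:size}, we can choose a polynomially bounded $d$ such that a feasible instance has a solution $X_0$ with $1+\tr X_0\le2^{2^d}$. Consider
\[
 X\ge0,\qquad \ip{A_i}X=b_it_d,\qquad \tr X+t_d=2t_0,\qquad
 \begin{pmatrix}t_{l+1}&t_l\\t_l&2t_0\end{pmatrix}\ge0\quad(0\le l<d).
\]
From $X_0$ we get the nonzero solution with $t_l=2^{-2^l}$ for $l<d$, $t_d=1/(1+\tr X_0)$ and $X=t_dX_0$. Conversely, $t_0=0$ forces all the unknowns to vanish. If $t_0>0$, then every $t_l$ is positive and $X/t_d$ solves the instance.

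Place $X$ and the $2\times2$ blocks on the diagonal of one matrix $Z\ge0$, leaving the other entries free. We obtain equations of the form $\sum_{p,q}a_{pq}Z_{pq}=0$, with integer coefficients, that have a nonzero solution $Z\ge0$ exactly when the instance is feasible. With $k^\pm_{pq}=a_{pq}e_p\pm e_q$, such an equation is equivalent to
\begin{equation}\label{eq:sums}
 \sum_{p,q}\ip{k^+_{pq}}{Zk^+_{pq}}=\sum_{p,q}\ip{k^-_{pq}}{Zk^-_{pq}} .
\end{equation}

Next we build an unlabelled network of maximum degree four. A path with identity ports provides as many copies of $Z$ as we need. A further edge at one copy, with port $k^*$, carries the scalar $\ip k{Zk}$. To add the scalars carried by two edges, end them at a new two-dimensional vertex with ports $(1,0)$ and $(0,1)$. Join that vertex to a new one-dimensional vertex by two parallel edges, with ports $(1,1)$ and $(1,-1)$ at the former and port $1$ at the latter. Balance forces the $2\times2$ matrix to be diagonal and the one-dimensional vertex to hold the sum. An outgoing edge with port $1$ then carries the sum.

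In this way we compute the two sides of each equation~\eqref{eq:sums}, and we merge the two outgoing edges into one edge. We also compute $\tr Z$, and end its edge at a new vertex $o$ with port $1$. Balanced assignments now correspond linearly and bijectively to solutions $Z\ge0$, and $Z_o=\tr Z$.

Finally we label the network. Put all present vertices in row $0$. At each of them, number the edge ends by distinct elements of $\{0,1,2,3\}$, using $3$ at $o$. Subdivide an edge whose ends are numbered $j$ and $j'$ by seven vertices, labelled in order
\[
 \text{column }j,\quad\text{row }1,\quad\text{column }j_1,\quad\text{row }0,\quad\text{column }j_2,\quad\text{row }1,\quad\text{column }j',
\]
where $j_1\ne j$ and $j_2\notin\{j_1,j'\}$. The new vertices and edges have the space of the old edge, and the ports at the new vertices are identities. The network is now labelled, and the correspondence with solutions $Z$ is unchanged.
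\end{proof}

A balanced assignment restricts the solutions of the grid. Given a solution, call a unit vector $h\in\cH_{ij}$ \emph{pinned} if there is a unit vector $h'\in\cH'_{ij}$ with
\[
 K'^*_{ij}h'=K_{ij}^*h\qquad\text{and}\qquad L'^*_{ij}h'=L_{ij}^*h .
\]
A pinned vector can be \emph{deleted}: multiply $K_{ij},L_{ij}$ on the left by $I-hh^*$, and multiply $K'_{ij},L'_{ij}$ on the left by $I-h'h'^*$. The two sides of each equation in~\eqref{eq:grid} lose the same term. So the result is a solution of the new grid.

\begin{lemma}\label{lem:pin}
Suppose that a labelled network with a balanced assignment lies inside a grid. Then in every solution of the grid, every unit vector in the range of the matrix carried by an edge is pinned.
\end{lemma}

\begin{proof}
Let $e=uv$ be an edge in cell $(i,j)$, with $u$ the row vertex. Write $K_e,L_e,K'_e,L'_e$ for the maps of this cell. Pad $Z_u^{1/2}$ and $Z_v^{1/2}$ with zeros so that they have the same number of columns. By balance, their products with the two ports differ by an orthogonal matrix on the right. So there are matrices $F_e,E_e$ with
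\[
 F_eF_e^*=Z_u,\qquad E_eE_e^*=Z_v,\qquad K_eF_e=L_eE_e .
\]
The edges at a vertex $u$ of row $i$ lie in different cells, and $K_{ij}$ vanishes on the space of $u$ in the remaining cells. Hence
\[
 \sum_{e\ni u}\norm{K'_eF_e}_2^2\le\tr\Big(Z_u\sum_jK'^*_{ij}K'_{ij}\Big)=\tr\Big(Z_u\sum_jK_{ij}^*K_{ij}\Big)=\sum_{e\ni u}\norm{K_eF_e}_2^2 .
\]
The same holds at column vertices. Also $\ip{K'_eF_e}{L'_eE_e}=\ip{K_eF_e}{L_eE_e}$ by~\eqref{eq:grid}. Summing over the network gives
\[
 \sum_e\norm{K'_eF_e-L'_eE_e}_2^2\le\sum_e\norm{K_eF_e-L_eE_e}_2^2=0 .
\]
Now let $h=K_eF_ew=L_eE_ew$ be a unit vector, and put $h'=K'_eF_ew=L'_eE_ew$. Then
\[
 K'^*_eh'=K'^*_eL'_eE_ew=K_e^*L_eE_ew=K_e^*h,
\]
and likewise $L'^*_eh'=L_e^*h$. Finally, $\norm{h'}^2=\ip{F_ew}{K'^*_eh'}=\ip{F_ew}{K_e^*h}=1$.
\end{proof}

\subsection{Amplifying the Gap}

When the instance is infeasible, we will find a positive slack at the vertex $o$, but it may be doubly exponentially small. We attach a chain of stages, each of which turns a slack $s$ into a slack $\sqrt s/5$.

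\begin{lemma}\label{lem:amplify}
Fix $\varepsilon>0$. From an instance of \class{SDF} one can compute in logarithmic space a grid program whose value is $0$ if the instance is feasible, and at least $1-\varepsilon$ otherwise.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the network of Lemma~\ref{lem:network}. Consider the following system in symmetric matrices $T_e$, one on each edge space of $\mathcal N$:
\begin{equation}\label{eq:alt}
 \sum_{e\ni u}J_{u,e}^*T_eJ_{u,e}\le-I\ \text{ at row vertices }u,\qquad
 \sum_{e\ni v}J_{v,e}^*T_eJ_{v,e}\ge I\ \text{ at column vertices }v.
\end{equation}
A subspace meets the positive semidefinite cone only at zero if and only if its orthogonal complement contains a positive definite element. Applying this to the subspace defined by the balance equations, we see that~\eqref{eq:alt} is solvable when the instance is infeasible. By Fact~\ref{fact:size} we can choose a polynomially bounded $q$, depending only on the input length, such that $M=2^{2^q}$ bounds the norms of all ports and, when~\eqref{eq:alt} is solvable, the norms of all $T_e$ in some solution. Let $\tau=q+2$, and let $\mu$ be an integer with $\mu^2\ge50/\varepsilon$.

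\medskip\noindent\emph{Construction.} We enlarge $\mathcal N$. All new spaces are one-dimensional and all new ports equal $1$. We identify one-dimensional vertices and edges with their basis vectors.

For $t=0,\dots,\tau$, \emph{stage $t$} is the complete bipartite graph between two row vertices and three column vertices. The row vertices are $a_t$ in row $0$ and $b_t$ in row $1$, and the column vertices are in columns $0,1,2$. We take $a_0=o$; all other vertices are new. Let $f^t_{ij}$ be the edge of stage $t$ in cell $(i,j)$. We also add a vertex $a_{\tau+1}$ in row $0$, a vertex $c$ in column $2$, and an edge $f$ between them.

Take the grid of this labelled network and modify it as follows. For $t=1,\dots,\tau+1$,
\begin{equation}\label{eq:link}
 \text{add }\ \mu_tf^{t-1}_{00}\ \text{ to }K_{00}a_t,\qquad\text{and add }\ -\mu_tf^{t-1}_{01}\ \text{ to }K_{01}a_t,
\end{equation}
where $\mu_t=1$ for $t\le\tau$ and $\mu_{\tau+1}=\mu$. Together with $c$, this is a grid program.

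\medskip\noindent\emph{Feasible instances.} Fix any solution of the grid. The union of $\mathcal N$ and stage $0$ lies inside the grid. The balanced assignment with $Z_o=1$ extends to this union by giving every vertex of stage $0$ the value $1$. By Lemma~\ref{lem:pin}, the six edges of stage $0$ are pinned. They lie in different cells, so we can delete them all.

This removes the terms~\eqref{eq:link} from $a_1$. Stage $1$ now lies inside the resulting grid, and the all-ones assignment is balanced on it. So its edges are pinned, and we delete them too. We continue through stage $\tau$. None of these deletions changes $L'_{12}c$, because a pinned vector $h$ in cell $(1,2)$ has $\ip{h'}{L'_{12}c}=\ip h{L_{12}c}=0$.

In the final grid, $a_{\tau+1}$ and $c$ are mapped to $f$ in cell $(0,2)$ and to zero in all other cells. Thus~\eqref{eq:grid} gives
\[
 \norm{K'_{02}a_{\tau+1}}\le1,\qquad \ip{K'_{02}a_{\tau+1}}{L'_{02}c}=1,\qquad \norm{L'_{02}c}^2+\norm{L'_{12}c}^2=1 .
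\]
It follows that $L'_{12}c=0$. The value is $0$.

\medskip\noindent\emph{Infeasible instances.} We will choose a positive definite weight $W_e$ on each edge space. Let $W$ be their direct sum, and define the \emph{slacks}
\[
 \Delta_i=\sum_jK_{ij}^*(I-W)K_{ij},\qquad \Delta'_j=\sum_iL_{ij}^*(I-W^{-1})L_{ij}.
\]
Suppose that all slacks are positive semidefinite. Let $\cH'_{ij}=\cH_{ij}\oplus\cR_i\oplus\cC_j$ and
\[
 K'_{ij}=\begin{pmatrix}W^{1/2}K_{ij}\\ [j=0]\,\Delta_i^{1/2}\\0\end{pmatrix},\qquad
 L'_{ij}=\begin{pmatrix}W^{-1/2}L_{ij}\\0\\ [i=1]\,(\Delta'_j)^{1/2}\end{pmatrix},
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. These maps satisfy~\eqref{eq:grid}, and $\norm{L'_{12}c}^2=\ip c{\Delta'_2c}=1-1/W_f$. It remains to choose the weights.

On $\mathcal N$, take a solution of~\eqref{eq:alt} bounded by $M$, and let $W_e=I+\theta T_e$ with $\theta=1/(4M^4)$. These edges contribute at least $\theta I$ to the slack at each row vertex of $\mathcal N$. A column vertex has at most two edges, and $1-1/(1+x)\ge x-2x^2$ for $|x|\le\frac12$. So the slack at each column vertex of $\mathcal N$ is at least $(\theta-4\theta^2M^4)I=0$.

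Let $s_{-1}=\theta$ and $s_t=\sqrt{s_{t-1}}/5$. Then $25s_t=(25\theta)^{2^{-(t+1)}}$. Since $\theta<1/25$, every $s_t$ is at most $1/25$. Since $\log_2(1/\theta)=2+2^{q+2}\le2^{\tau+1}$, we have $s_\tau\ge1/50$. On stage $t$, put $(d_0,d_1,d_2)=(s_t,s_t,-2s_t)$ and choose
\[
 W_{f^t_{1j}}=1+d_j,\qquad W_{f^t_{0j}}=\frac{1+d_j}{1+2d_j}.
\]
Finally, let $W_f=1+\mu^2/50$.

The reciprocals of the two weights at a column vertex of stage $t$ sum to $2$, so its slack is zero. The slack at $b_t$ is $-\sum_jd_j=0$. The slack at $c$ is positive. Stage $t$ contributes
\[
 \sum_j\frac{d_j}{1+2d_j}=-\frac{12s_t^2}{(1+2s_t)(1-4s_t)}\ge-24s_t^2
\]
to the slack at $a_t$. Through~\eqref{eq:link}, it contributes $\mu_{t+1}^2\cdot2s_t/(1+2s_t)\ge\mu_{t+1}^2s_t$ to the slack at $a_{t+1}$. Therefore
\[
 \ip{a_t}{\Delta_0a_t}\ge s_{t-1}-24s_t^2\ge0\quad(0\le t\le\tau),\qquad
 \ip{a_{\tau+1}}{\Delta_0a_{\tau+1}}\ge\mu^2s_\tau-\frac{\mu^2}{50}\ge0 .
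\]

It remains to check the entries between different vertices with the same label. The images of two such vertices involve a common edge only for the pairs $a_t,a_{t+1}$. For these,
\[
 \ip{a_t}{\Delta_0a_{t+1}}=\mu_{t+1}\big(W_{f^t_{01}}-W_{f^t_{00}}\big)=0 .
\]
So every slack is block diagonal with positive semidefinite blocks. The value is at least $1-1/W_f\ge1-50/\mu^2\ge1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Apply Lemma~\ref{lem:amplify} and then Lemma~\ref{lem:simulate}, both with $\varepsilon/2$. A feasible instance gives optimum $0$. An infeasible one gives optimum at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusion}

For a fixed constraint acting beside a reference system, the conversion from approximate to exact feasibility characterizes algebras. Unless $\class{P}=\class{NC}$, parallel solvability of all fixed tensor powers characterizes the larger class of injective operator systems. Outside that class, even a constant additive approximation is as hard as exact semidefinite feasibility.

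The third power in Theorem~\ref{thm:main} cannot be replaced by the first unless $\class{P}=\class{NC}$. Let $\cS$ be the tridiagonal $3\times3$ matrices, which do not form an injective system (Appendix~\ref{app:prelim}). A feasible $\rho$ is a $3\times3$ block matrix that agrees with $\sigma$ except in the blocks $\rho_{13}$ and $\rho_{31}=\rho_{13}^*$. Put $D_l=\sigma_{ll}-\sigma_{l2}\sigma_{22}^+\sigma_{2l}$ for $l=1,3$. Taking the Schur complement of $\sigma_{22}$ shows that the possible blocks are
\[
 \rho_{13}=\sigma_{12}\sigma_{22}^+\sigma_{23}+D_1^{1/2}UD_3^{1/2},\qquad\norm U\le1 .
\]
The optimum is the value at $U=0$ plus $2\norm{D_3^{1/2}R_{31}D_1^{1/2}}_1$, which can be approximated in \class{NC}. We do not know whether the second power of a non-injective constraint is always hard. We also have no classification of the first powers.

Our algorithm uses a number of rounds polynomial in the Kraus rank $r$. It therefore extends to tensor powers $m$ that grow doubly logarithmically with the input size. For algebras, the method of~\cite{Wu10} depends only logarithmically on $\dim\X$. Our results do not determine what happens for the other injective systems when $m$ grows faster.

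\appendix

\section{Extended Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Taking $s=I$ gives $W^*W=cI$. If $c=0$ then $W=0$, so we may rescale and assume $c=1$. The space $\X_0\otimes\Z'$ is a direct sum of irreducible $\cA$-invariant subspaces that carry boundary representations. Let $\mathcal K$ be one of them. The compression of $a\mapsto W^*aW$ to $\mathcal K$ is UCP and agrees with the representation on $\cS$, so it agrees with it on all of $\cA$. Thus $\ip{Wg}{aWh}=\ip g{ah}$ for all $g,h\in\mathcal K$ and $a\in\cA$. For $h\in\mathcal K$ it follows that
\[
 \norm{aWh-Wah}^2=\ip{Wh}{a^*aWh}-2\operatorname{Re}\ip{Wah}{aWh}+\norm{ah}^2=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Let $z\in\cA$ be the projection onto $\X_0$. We identify $\cA|_{\X_0}$ with $z\cA$, and distinguish two cases.

Suppose first that $z\cS\ne z\cA$. Both spaces are closed under adjoints, so there is a nonzero Hermitian $H\in z\cA$ orthogonal to $z\cS$. Then $H$ is orthogonal to $\cS$, and in particular traceless. Let $\xi_0$ and $\xi_1$ be its positive and negative parts, normalized to trace one. They are supported on $\X_0$ and agree on $\cS$. Let $x_i\in\M$ purify $\xi_i$, let $P_1\in\cA$ be the support projection of $\xi_1$, and let $P_0=I-P_1$.

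If $\Psi$ is algebraic, then $\cS$ and $\cA$ have algebraic bases and all central projections of $\cA$ are algebraic. So $H$ can be chosen algebraic. The remaining objects are obtained from $z$ and $H$ by spectral decomposition, square roots and orthonormalization, which preserve algebraicity.

Suppose next that $z\cS=z\cA$. Let $\Omega$ be the trace-preserving conditional expectation from $\lin{\X_0}$ onto $z\cA$, and take $\Gamma$ from Fact~\ref{fact:arveson}. The map $a\mapsto\Gamma(\Omega(zaz))$ is UCP, takes values in $\Gamma(z\cS)=\cS$, and fixes $\cS$. So this case occurs only when $\cS$ is injective. Since $\cS\ne\cA$, we have $z\ne I$. Let $\xi_1$ be any state supported on $\X_0^\perp$, and let $\xi_0=\Gamma^*(\xi_1)$. Then $\xi_0$ is a state on $\X_0$ that agrees with $\xi_1$ on $\cS$. Let $x_i$ purify $\xi_i$, and let $P_0=z$ and $P_1=I-z$.
\end{proof}

We also verify the examples. For $\cS=\operatorname{span}\{I,H\}$ with $H=\mathrm{diag}(0,\frac12,1)$, the map $a\mapsto a_{11}(I-H)+a_{33}H$ is a UCP projection onto $\cS$, and $H^2\notin\cS$.

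If $\cS\ne\lin\X$ generates $\lin\X$, then the identity is the only irreducible representation, so it is a boundary representation. The only UCP map fixing $\cS$ is then the identity, and $\cS$ is not injective. This applies to the tridiagonal $3\times3$ matrices. It also applies to the BB84 measurement, whose operator system is spanned by $I$ and the Pauli matrices $\sigma_x$ and $\sigma_z$.

\section{Precision Issue}\label{app:precision}

The reduction of Section~\ref{sec:hard} is exact, so only the algorithm in Figure~\ref{fig:alg} needs attention. Let $\ell$ be the input length. We use the following standard facts~\cite{Gat93,JJUW10}. Matrix arithmetic and characteristic polynomials over a fixed number field can be computed exactly in \class{NC}. Spectral decompositions of Hermitian matrices, and exponentials of matrices of polynomially bounded norm, can be approximated to error $2^{-\mathrm{poly}(\ell)}$ in \class{NC}.

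The UCP projections onto $\cS$ form a nonempty semialgebraic set defined over the real algebraic numbers. Hence one of them has algebraic Kraus operators, and we enlarge the fixed field to contain their entries. The pseudo-inverse of a Hermitian matrix is a polynomial in that matrix whose coefficients are obtained from the characteristic polynomial. The space $\W$ is the kernel of $\sum_lA_l^*(I-BB^+)A_l$. So $B$, $C$, $B^+$, $\Pi$, $Q$ and $Q^+$ are all computed exactly in \class{NC}. In particular, no rank is decided numerically.

These matrices have polynomial bit length, and therefore norm at most $2^{\mathrm{poly}(\ell)}$. For positive semidefinite matrices, $\norm{A^{1/2}-A'^{1/2}}\le\norm{A-A'}^{1/2}$. So we can approximate $(B^+)^{1/2}$ and $J=(Q^+)^{1/2}$ well enough to know $\tilde A_l$ and $\tilde C$ to error $\eta=2^{-\ell}$. Both $\Phi(Y)$ and $\ip{\tilde C}Y$ depend only on $\Pi Y\Pi$. We may therefore let $Y$ range over all operators $0\le Y\le rI$ on $\X\otimes\V$, and no basis of $\W$ is needed.

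All matrices in step 2 have polynomially bounded norm. In each round we compute $Z_t$ to error $\eta$ from the earlier losses as they were actually computed. We then compute $Y_t$ from an approximate spectral decomposition, and round it to polynomially many bits. It is within $\mathrm{poly}(\ell)\,\eta$ of an exact best response to a matrix that is within $\mathrm{poly}(\ell)\,\eta$ of $\tilde C-\Phi^*(Z_t^\circ)$. Its payoff is therefore within $\mathrm{poly}(\ell)\,\eta$ of the maximum. Fact~\ref{fact:mmw} holds for an arbitrary sequence of losses, so these errors do not compound from round to round. The returned value $\ip RB+\ip{\tilde C}{\bar Y}/\lambda(\bar Y)$ is within $\delta+\mathrm{poly}(\ell)\,2^{-\ell}$ of $\val(\sigma,R)$.

\end{document}
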